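# Minimax Regret for Reinforcement Learning in Communicating Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in an unknown average-reward zero-sum stochastic game, played along one trajectory against an arbitrary opponent whose actions are observed. The game has $S$ states and diameter $D$, and the two players have $A$ and $B$ actions. We show that, at every horizon $T$ and up to logarithmic factors, the minimax regret is

$$\min\Big\{T,\ \sqrt{DSABT},\ (D^2SA)^{1/3}T^{2/3},\ S\sqrt{DAT}\Big\}.$$

The algorithm does not know $D$, and it runs in polynomial time whenever $B\le S$.

## 1 Introduction

**Reinforcement Learning.** A learner in an unknown Markov decision process (MDP) of diameter $D$ can be forced to lose order $\sqrt{DSAT}$ reward in $T$ rounds (Jaksch et al., 2010). That rate describes an environment with a fixed law. We determine what it becomes when a second agent also steers the environment. This problem goes back to Brafman and Tennenholtz (2002), and we use the formulation of Wei et al. (2017).

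**Finite communicating game.** There are $S\ge2$ states. In round $t$, at state $s_t$, the learner and the opponent simultaneously choose actions $a_t\in[A]$ and $b_t\in[B]$. The reward $r_t\in[0,1]$ and the next state are drawn from an unknown law that depends on the triple $(s_t,a_t,b_t)$. The learner then sees $b_t$, $r_t$ and $s_{t+1}$. The opponent may know the game, the algorithm and the whole past.

**Definition (Diameter).** Each stationary randomized policy of the opponent turns the game into an MDP. The diameter $D$ is the least number such that, in each of these MDPs, the learner can travel from any state to any other in at most $D$ expected rounds.

We assume $D<\infty$. The game then has a value $\rho^*$ that does not depend on the initial state (Lemma 10), and

$$\mathrm{Regret}(T)=\sum_{t=1}^T(\rho^*-r_t).$$

An MDP is the case $B=1$.

**Optimistic Reinforcement Learning.** For MDPs, Tossou et al. (2019) announced the rate $\tilde O(\sqrt{DSAT})$ without knowledge of $D$. Their question is our starting point, although we use none of their results. Zhang and Ji (2019), Boone and Zhang (2024) and Zamir et al. (2026) obtained optimal leading terms. Their bounds become optimal only after a burn-in that is superlinear in $S$.

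Less is known for games. Wei et al. (2017) proved a bound of $\tilde O((DS^2AB)^{1/3}T^{2/3})$. They obtained $\tilde O(DS\sqrt{ABT}+D^3S^5AB)$ when every pair of stationary policies has expected hitting times at most $D$. Jafarnia-Jahromi et al. (2021) proved a Bayesian bound of order $DS\sqrt{ABT}$.

Games with resets were treated by Xie et al. (2020) and Tian et al. (2021). The latter also gave a $T^{2/3}$ bound that is free of $B$. Appel and Kosoy (2025) and Liu et al. (2026) obtained $B$-free $\sqrt T$ bounds, again with resets.

**Our Contributions.**

- We give an algorithm that attains the rate in the abstract at every horizon without knowing $D$ (Theorem 1).
- Its main component plans with a freshly drawn random half of the data. We prove that this limits how far an opponent can make the planner overfit (Lemma 4). The result is $\tilde O(\sqrt{DSABT})$ regret in polynomial time, with no burn-in.
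- We obtain the two $B$-free rates from sequential tests that never use the opponent's actions (Lemmas 5–7).
- We prove a matching lower bound in all five parameters (Theorem 8).

## 2 Methodology

Let $T\ge2$ be known and put $L=\lceil10\ln T\rceil$. The algorithm works in phases, each with a guess $K$ for the diameter.

> **Algorithm 1.** For $K=1,2,4,\dots$:
> 1. Compute
> $$\epsilon_1=\Big(\frac{KSABL^3}{T}\Big)^{1/2},\quad \epsilon_2=\Big(\frac{K^2SAL^2}{T}\Big)^{1/3},\quad \epsilon_3=\Big(\frac{KS^2AL^5}{T}\Big)^{1/2}.$$
> Let $\epsilon$ be their minimum, rounded up to an integer power of two.
> 2. If $\epsilon>1/8$, play arbitrarily until round $T$.
> 3. Otherwise discard all data. Run HALF-SAMPLE, STEPWISE or AUCTION according to whether the minimum is $\epsilon_1$, $\epsilon_2$ or $\epsilon_3$. End the phase on the outcome NARROW.

### 2.1 Searching the Set of Plausible Value Functions

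Within a phase, set

$$\lambda=\frac{\epsilon}{12K},\qquad \psi(y)=y-\frac{\epsilon y^2}{2K},\qquad \mathcal V=\{0,\epsilon,\dots,K\}^S .$$

Given a *target* $\rho\in[0,1]$ and a vector $U$, the *score* of a transition $(s,r,s')$ is

$$z(U)=r-\rho+5\epsilon+\psi\big(U(s')-U(s)\big).$$

This is a temporal difference with a penalty on variance. We only use vectors of span at most $2K$. For these, $\psi$ is increasing, $|z|\le4K$ and $|\lambda z|\le1$.

Each of the three procedures has a rule for declaring a pair $(s,V)$ *refuted*. All three feed their rule to the following search.

> **DESCENT.** Start from $V\equiv K$. While some pair $(s,V)$ is refuted:
> 1. Lower $V(s)$ by $\epsilon$.
> 2. If $\max V<K$, return HIGH. Otherwise, if $V(s)=0$, return NARROW.
>
> If no pair $(s,V)$ is refuted, return $V$.

HIGH will mean that the target is too high, and NARROW that $K$ is too small. Monotone searches of this kind are standard for energy games (Brim et al., 2011).

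### 2.2 Value Iteration on a Random Half of the Data

The observations of each triple $x=(s,a,b)$ are grouped, in order of arrival, into levels $k=0,1,\dots$. Level $k$ consists of two *batches* of $2^k$ observations, labelled 0 and 1. A new episode starts whenever some triple completes a level. We write $\operatorname{val}$ for the value of a matrix game in $(a,b)$.

> **HALF-SAMPLE.** At the start of each episode:
> 1. Draw a fresh uniform bit $c(s)$ for every state.
> 2. For $x=(s,a,b)$, select the batch labelled $c(s)$ in the last complete level of $x$. If this batch has size $n$, set
> $$q_x(V)=\frac1n\sum_{\text{batch}}z(V)+\frac{L}{\lambda n}.$$
> If no level is complete, set $q_x(V)=4K$.
> 3. Declare $(s,V)$ refuted if $\operatorname{val}[q_{s,a,b}(V)]<0$. Call DESCENT for $\rho=1,1-\epsilon,\dots,0$ until the outcome is not HIGH.
> 4. If the outcome is a vector $V$, play maximin strategies of the matrices $[q_{s,a,b}(V)]$. If every outcome is HIGH, play arbitrarily.

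### 2.3 Refuting by Sequential Tests

STEPWISE and AUCTION operate in *runs*, each with a fixed target. A run maintains a vector $U$ and one test at each state.

> **TEST at $s$.** Start with $w(a)=1$ for all $a$. At each visit to $s$, play $a$ with probability proportional to $w(a)$. Then multiply that weight by $e^{\lambda z(U)}$. *Reject* as soon as some weight is below $e^{-2L}$.

**STEPWISE** executes DESCENT online, playing with $U=V$ until a test rejects. A rejection at $s$ refutes the current pair $(s,V)$ and starts a new test at $s$. The other tests continue.

**AUCTION** refutes many vectors with each rejection. Let $\ell=\lceil\log_2S\rceil+1$ and $n_0=4\ell S$. Create $n_0$ *tokens* for each $V\in\mathcal V$. Set $U=0$, and give each token $V$ to a state that maximizes $V$. The run maintains the invariant

$$\text{if }s\text{ holds }V,\text{ then }\quad V(j)-U(j)\le V(s)-U(s)+\epsilon\quad\text{for all }j.\tag{1}$$

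When the test at $s$ rejects, every token $V$ held by $s$ is deleted and $(s,V)$ is refuted. Tokens are redistributed by the following routine.

> **FILL$(\tau)$.** While some state $s$ holds fewer than $\tau$ tokens: if a state $j$ holds a token $V$ with $V(s)-U(s)>V(j)-U(j)$, move that token to $s$. Otherwise lower $U(s)$ by $\epsilon$.

A run is divided into stages. A stage that begins with $N\ge n_0$ tokens uses

$$\Delta=\lfloor N/n_0\rfloor,\qquad \tau_i=(\ell+i)\Delta\quad(0\le i\le\ell).$$

1. Call FILL$(\tau_\ell)$ and restart every test.
2. After a rejection, end the stage if at most $N/2$ tokens remain.
3. Otherwise call FILL$(\tau_0)$, FILL$(\tau_1),\dots$ in turn. Let $E_i$ be the set of states holding exactly $\tau_i$ tokens after FILL$(\tau_i)$. Stop at the first $i\ge1$ with $|E_i|\le2|E_{i-1}|$. Restart the tests in $E_i$ and resume play.

If fewer than $n_0$ tokens remain after a stage, every $V\in\mathcal V$ has been refuted at some state. The run then calls DESCENT on the recorded refutations and returns its outcome, which must be HIGH or NARROW.

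Eliminating candidates around a balanced query point follows Chen et al. (2024). FILL is an auction in the sense of Bertsekas (1988). The graded thresholds are adapted from Itai et al. (1981).

### 2.4 Scheduling the Adaptive Targets

Let $Q$ be the bound on the number of tests per run given in Lemma 6, and put $R=40KALQ/\epsilon$. Start the phase with $\bar\rho=1$ and one arbitrary round. Then play blocks of lengths $t_0=1,2,4,\dots$.

A new run starts at the beginning of each block and after each outcome HIGH. Its target is $\rho=\max\{0,\bar\rho-R/t_0\}$. On the outcome HIGH, set $\bar\rho\leftarrow\rho$.

## 3 Theoretical Analysis

**Theorem 1 (Upper bound on the regret).** *There is an absolute constant $C$ such that, for every game of diameter $D$, every opponent and every $T\ge2$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Regret}(T)\le C\min\Big\{T,\ \sqrt{DSABTL^3},\ (D^2SAL^2)^{1/3}T^{2/3},\ S\sqrt{DATL^5}\Big\}.$$

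*HALF-SAMPLE and STEPWISE take time polynomial in $S,A,B,T$. AUCTION is never called when $B\le S$.*

**Proof Sketch.** We first show that the outcomes of DESCENT can be trusted. Write $\mathbb E_x$ for expectation over one transition from the triple $x$. A vector $h$ *certifies $\rho$ at $s$* if

$$\operatorname{val}\big[\mathbb E_{s,a,b}[r+h(s')-h(s)]\big]\ge\rho.$$

Appendix E defines at most $S+1$ deterministic *reference* vectors $h\in[0,K]^S$. For each of them, let $g_h\in\mathcal V$ be the vector

$$\tilde h=(1-\epsilon)h+\epsilon h^2/K$$

rounded down to the grid. A call of DESCENT is *sound* if it never lowers a coordinate $s$ when some reference $h$ certifies the target at $s$ and satisfies $V\ge g_h$ and $V(s)=g_h(s)$.

**Lemma 2 (Outcomes of the search).** *A sound call returns HIGH only if $\rho>\rho^*$. It returns NARROW only if $K<2D$.*

**On the rate $\sqrt{DSABT}$.** Let $X=SAB$. For a batch $i$ of $n$ observations of a triple $x$, define

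$$Y_i(V)=\lambda\sum_{\text{batch }i}z(V)-n\ln\mathbb E_xe^{\lambda z(V)} .$$

This quantity does not depend on the target. Let $\bar Y_i$ be the largest value of $Y_i(V)_+$ over the episodes that select batch $i$ and play with a vector $V$. Set $\bar Y_i=0$ if there is no such episode.

**Lemma 3 (Regret decomposition).** *In a HALF-SAMPLE phase, all calls are sound with probability at least $1-T^{-8}$. The expected regret of the phase is*

$$O\Big(\epsilon T+\frac{XL^2+\mathbb E\sum_i\bar Y_i}{\lambda}\Big).$$

For a fixed $V$ we have $\mathbb Ee^{Y_i(V)}=1$. The difficulty is that $V$ depends on the data and on the opponent. It need not approach the true bias vector, because the opponent may never play its best actions. A separate union bound over $\mathcal V$ for each batch would cost a factor $S$ in $\sum_i\bar Y_i$. The random bits remove this factor.

**Lemma 4 (Bounding the overfitting).** *$\mathbb E\sum_i\bar Y_i=O(XL^3)$.*

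**Removing $B$.** The other two rates rest on three lemmas.

**Lemma 5 (One test).** *At all times, the scores of a test sum to at least $-3AL/\lambda$.*

*Fix a distribution $\pi$ before the test starts. Call a round fair if $\sum_a\pi(a)\,\mathbb E[e^{-\lambda z}\mid\text{past},a]\le1$. The probability that the test rejects with all its rounds fair is at most $4ATe^{-L}$.*

**Lemma 6 (Bounding the number of tests).** *A STEPWISE run starts at most $Q=2SK/\epsilon$ tests. An AUCTION run is well defined, maintains (1), plays with vectors of span at most $2K$, and starts at most*

$$Q=33S\ell^2\big(1+S\log_2(1+K/\epsilon)\big)=O(S^2L^3)$$

*tests.*

**Lemma 7 (Regret of the tests).** *In a STEPWISE or AUCTION phase, all calls are sound with probability at least $1-4T^{-6}$. On that event, the regret of the phase is $O(\epsilon T+KAL^2Q/\epsilon)$.*

The values $\epsilon_1,\epsilon_2,\epsilon_3$ balance these bounds. Summing over phases gives Theorem 1.

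## 4 Lower Bound Analysis

**Theorem 8 (Lower bound on the regret).** *There is an absolute constant $c>0$ with the following property. Let $S\ge224$, $A\ge3$, $B\ge1$, $D\ge32\log_2S$ and $T\ge1$. For every learner there are an opponent and a game, with at most $S$ states and diameter at most $D$, such that*

$$\mathbb E\,\mathrm{Regret}(T)\ge c\min\Big\{T,\ \sqrt{DSABT},\ \Big(\frac{D^2SA}{\ln S}\Big)^{1/3}T^{2/3},\ S\sqrt{\frac{DAT}{\ln S}}\Big\}.$$

*This holds even if the learner knows $D$, the reward function and the opponent's entire action sequence in advance.*

### 4.1 Description of Environments

Let $d\ge5$ be the largest integer with $7\cdot2^d\le S$. Let $\alpha=8/D$, so that $d\alpha\le1/4$. Appendix F chooses a gap $\eta$ and an integer $m\le m_0:=\min\{B,\lfloor2^d/d\rfloor\}$. Opponent actions above $m$ duplicate action $m$.

Action $A$ of the learner is called *quit*. Tree 1 is a complete binary tree with depths $0,\dots,d-1$. An *arm* is a leaf position together with an action other than quit. There are $n=2^{d-1}(A-1)\ge\max\{32,SA/42\}$ arms.

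The game is determined by *special* arms $\xi_1,\dots,\xi_m$. To obtain tree $k+1$ from tree $k$, replace the $d$ nodes on the path to $\xi_k$ by new states, whose names are fixed in advance. All other nodes are kept.

The *main* states are the tree nodes, states $G_1,\dots,G_m$ and a state $\top$. There are at most $3\cdot2^d$ of them. We add a state $\bot$ and a binary navigation tree with $2^{d+2}-1$ nodes, whose $2^{d+2}$ exits cover the main states. The reward is 1 at $G_1,\dots,G_m,\top$ and 0 elsewhere.

Quit always leads to $\bot$. When the opponent plays $k$, the other actions behave as follows.

| State | Transition |
|---|---|
| Internal node of tree $k$, or navigation node | Left under action 1, right otherwise |
| Leaf of tree $k$ | To $G_k$ with probability $d\alpha$ (or $d\alpha(1+\eta)$ for arm $\xi_k$), else to the root of tree $k$ |
| $G_k$ | To the root of tree $k$ with probability $\alpha$, else stay |
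| $\top$ | To the root of tree $k$ with probability $\alpha/2$, else stay |
| Any other main state | To $\top$ |
| $\bot$ | To the navigation root with probability $\alpha/4$, else stay |

By quitting and navigating, the learner reaches any state within $4/\alpha+d+3\le D$ expected rounds, whatever the opponent does.

The leaf gadget follows Jaksch et al. (2010). The replacement rule is the path copying used in persistent data structures (see Driscoll et al., 1989).

### 4.2 Results and Discussion

The opponent plays $1,\dots,m$ in consecutive blocks. Each block poses a new bandit problem with order $SA$ arms, yet uses up only $d+1$ states. A single stationary policy solves all $m$ problems. This is why each opponent action adds to the cost of learning until $B$ is about $S$.

Let $B'=\min\{B,S\}$, and ignore logarithms.

- If $B'\le D$, the minimax regret is $\min\{T,\sqrt{DSAB'T}\}$.
- If $B'>D$, it is linear until $T=D^2SA$. It then grows as $T^{2/3}$ until $T=SAB'^3/D$, and equals $\sqrt{DSAB'T}$ afterwards.

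## 5 Conclusion

Theorems 1 and 8 determine the minimax expected regret of communicating stochastic games up to logarithmic factors. At long horizons, an opponent multiplies the MDP rate by $\sqrt{\min\{B,S\}}$. When $B\ge S$, observing the opponent's actions does not improve the worst-case rate.

AUCTION takes time exponential in $S$. We do not know whether the rate $S\sqrt{DAT}$ can be attained in polynomial time when $B$ is much larger than $S$. The exact logarithmic factors also remain open.

## A Notations

| Symbol | Meaning |
|---|---|
| $\rho^*,\ \rho$ | Value of the game, current target |
| $K,\ \epsilon,\ \lambda$ | Diameter guess, grid step, $\epsilon/(12K)$ |
| $z(U),\ q_x(V)$ | Score of a transition, optimistic score of a triple |
| $h,\ g_h$ | Reference vector and its grid version |
| $X$ | $SAB$ |
| $M=1+X\lfloor\log_2T\rfloor$ | Bound on the number of episodes in a phase |
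| $I=2X\lfloor\log_2T\rfloor$ | Number of batches in levels below $\lfloor\log_2T\rfloor$ |

No higher level can be completed in $T$ rounds.

Each phase is analysed conditionally on the history before it. If $\epsilon\le1/8$, the choice of $\epsilon$ implies that $S+1$, $A$ and $K/\epsilon^2$ are at most $T$. In a HALF-SAMPLE phase we also have $M,I\le XL\le T$.

For a HALF-SAMPLE phase we draw in advance an independent i.i.d. sequence of outcomes for each triple. One outcome is revealed per visit. Every batch is thus defined, and distinct batches are independent.

## B Proofs of Section 3 (Theoretical Analysis)

### B.1 Proof of Lemma 3

**Step 1: Soundness.** Fix a reference $h$ and a batch of $n$ observations of $x$. By Markov's inequality,

$$\frac1n\sum_{\text{batch}}z(g_h)+\frac L{\lambda n}\ge-\frac1\lambda\ln\mathbb E_xe^{-\lambda z(g_h)}\tag{2}$$

fails with probability at most $e^{-L}$. The event (2) does not depend on the target. It holds for all batches and references except with probability $(S+1)Ie^{-L}\le T^{-8}$. The default score $4K$ also dominates its right side.

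Suppose $h$ certifies the target at $s$ with strategy $\pi$. Jensen's inequality and Lemma 11(a) give, for every $b$,

$$\sum_a\pi(a)q_{s,a,b}(g_h)\ge-\frac1\lambda\ln\sum_a\pi(a)\mathbb E_{s,a,b}e^{-\lambda z(g_h)}\ge0 .$$

Since $\psi$ is increasing,

$$V\ge W\ \text{ and }\ V(s)=W(s)\quad\Longrightarrow\quad q_{s,a,b}(V)\ge q_{s,a,b}(W).\tag{3}$$

Taking $W=g_h$ proves soundness. By Lemma 2, each episode that is played then uses a vector $V$ and a target $\rho\ge\rho^*-\epsilon$.

**Step 2: One round.** Lemma 11(b) gives

$$q_x(V)\le\mathbb E_x[r-\rho+6\epsilon+V(s')-V(s)]+\beta_x .$$

Here $\beta_x=(L+Y_i(V)_+)/(\lambda n)$ if batch $i$ of size $n$ is selected, and $\beta_x=6K$ if $x$ has no complete level.

The maximin strategy has nonnegative expected $q$ against every $b$. The two actions are independent given the past. Hence, in each round played with a vector $V$,

$$\mathbb E[\rho-r_t\mid\text{past}]\le\mathbb E[6\epsilon+V(s_{t+1})-V(s_t)+\beta_{x_t}\mid\text{past}].$$

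**Step 3: Summation.** The differences of $V$ telescope to at most $K$ per episode. A triple is visited at most twice before its first level is complete. It is visited at most $4n$ times while its last complete level has batches of size $n$. The expected regret is therefore at most

$$7\epsilon T+KM+12KX+\frac4\lambda\Big(IL+\mathbb E\sum_i\bar Y_i\Big)+1,$$

where the last term covers the failure of (2). ∎

### B.2 Proof of Lemma 7

**Step 1: Soundness.** Suppose that a test at $s$ refutes $(s,V)$. In every round of that test,

$$U(j)-U(s)\ge V(j)-V(s)-\epsilon\quad\text{for all }j .$$

For STEPWISE, this holds because $U(s)$ was constant and the other coordinates only decreased. For AUCTION, the test at $s$ is restarted whenever $s$ receives a token. So $s$ held $V$ throughout the test, and (1) applies.

Now suppose that $V\ge g_h$ and $V(s)=g_h(s)$ for a reference $h$ that certifies the target at $s$. By Lemma 11(a), every round of the test was fair for the certifying strategy. At most $T$ tests receive a sample. By Lemma 5, the probability that such a rejection ever occurs is at most $T(S+1)\cdot4ATe^{-L}\le4T^{-6}$.

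**Step 2: One run.** The definition of the score gives

$$\rho-r_t\le5\epsilon+U(s_{t+1})-U(s_t)-z_t.$$

The vector $U$ changes only after rejections. By Lemmas 5 and 6, a run of $n$ rounds satisfies

$$\sum_t(\rho-r_t)\le5\epsilon n+2K(Q+1)+3ALQ/\lambda\le5\epsilon n+R.\tag{4}$$

**Step 3: Failed targets pay for their runs.** Count time from the start of the phase and let $\Phi_t=t\bar\rho-\sum_{u\le t}r_u$. Under soundness $\bar\rho\ge\rho^*$, so $\Phi_t$ bounds the regret.

By (4), a run of $n$ rounds in a block of length $t_0$ raises $\Phi$ by at most $n(R/t_0+5\epsilon)+R$.

The target 0 never gives HIGH. So each outcome HIGH lowers $\bar\rho$ by exactly $R/t_0$. This happens at a time $t\ge t_0$, and so lowers $\Phi$ by at least $R$.

At most one run per block ends in another way. Each block therefore adds at most $2R$, plus $5\epsilon$ per round. The regret is at most $1+5\epsilon T+2R\lceil\log_2T\rceil$. ∎

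### B.3 Proof of Theorem 1

By Lemmas 3, 4, 6 and 7, every phase with $\epsilon\le1/8$ has expected regret $O(\epsilon T)$. The same bound is trivial when $\epsilon>1/8$.

With probability at least $1-1/T$, all calls in all phases are sound. By Lemma 2, only guesses $K<4D$ then occur. Doubling $K$ multiplies $\min_i\epsilon_i$ by at least $\sqrt2$. The sum of the phase bounds is thus at most a constant times the bound at $K=4D$. Regret is also at most $T$, which completes the regret bound.

DESCENT makes at most $SK/\epsilon$ decrements, and each matrix game is a linear program. This gives the running times. Finally, $B\le S$ implies $\epsilon_1<\epsilon_3$. ∎

## C Linking the Selected Batches to a Holdout Set

We need a standard entropy argument, of the kind used by Raz (1998). A *random restriction* $J$ marks each state independently with probability $p=1/(8L)$. It assigns an independent uniform bit to each marked state.

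**Lemma 9.** *Let $E\subseteq\{0,1\}^S$ have density at least $e^{-L}$. With probability at least $1/2$ over $J$, the set $E$ has density at least $e^{-L}/2$ among the vectors that agree with $J$.*

*Proof.* Let $\nu$ be uniform on $E$ and $\mu$ uniform on the cube. Let $W$ be the marked set. For $c\sim\nu$, the chain rule for entropy gives $H(c_W)\ge\sum_{s\in W}H(c_s\mid c_{<s})$. Therefore

$$\mathbb E\,\mathrm{KL}(\nu_W\|\mu_W)\le p\,\mathrm{KL}(\nu\|\mu)\le1/8 .$$

By Pinsker's and Jensen's inequalities, $\mathbb E\,\mathrm{TV}(\nu_W,\mu_W)\le1/4$. The set where $\nu_W/\mu_W<1/2$ has $\mu_W$-measure at most twice this distance. By Bayes' rule, $\nu_W/\mu_W$ is the restricted density of $E$ divided by its original density. ∎

### Proof of Lemma 4

Step 1 adapts the absorbing-state argument of Agarwal et al. (2020). The union bound over profiles is due to Zhang et al. (2024). Subsampling as a defence against adaptivity appears in Blanc (2023). Steps 2 and 3 make these ideas compatible when all batches influence one another through a single fixed point.

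**Step 1: Removing the data of one state.** Fix a vector $\mathbf k$ of last complete levels, bits $c$ and a target $\rho$. For a state $s$ and a grid value $u$, consider the vectors $W\in\mathcal V$ with $W(s)=u$ that are not refuted at any state other than $s$. By (3), this family is closed under coordinatewise maxima. Let $F_s(\rho,u;\mathbf k,c)$ be its largest member, or the constant vector $u$ if the family is empty. This vector depends only on the batches selected at states other than $s$.

Suppose DESCENT returns a vector $V$. By (3), the search never goes below a vector that is refuted nowhere. So $V$ is the largest such vector. The vector $F_s(\rho,V(s);\mathbf k,c)$ dominates $V$ and agrees with it at $s$. By (3) it is not refuted at $s$ either. Hence

$$V=F_s(\rho,V(s);\mathbf k,c).$$

There are $P\le4T$ grid pairs $(\rho,u)$. For every batch $i$ at state $s$, whether selected or not, put

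$$f_i(\mathbf k,c)=\frac1P\sum_{\rho,u}\exp Y_i\big(F_s(\rho,u;\mathbf k,c)\big).$$

Then $Y_i(V)\le\ln(Pf_i(\mathbf k,c))$. For fixed $(\mathbf k,c)$, the variable $f_i$ has conditional mean 1 given all other batches.

**Step 2: Replacing the bits by a quantile.** With all data fixed, let $\phi_i(\mathbf k)$ be the largest $y$ such that $\Pr_c[f_i(\mathbf k,c)\ge y]\ge e^{-L}$. Then $\Pr_c[f_i(\mathbf k,c)>\phi_i(\mathbf k)]<e^{-L}$.

The bits of an episode are independent of all data and of the preceding history. So, except with probability $MIe^{-L}$, every episode $e$ satisfies

$$f_i(\mathbf k_e,c_e)\le\phi_i(\mathbf k_e)\quad\text{for all }i.$$

Since $\bar Y_i\le T$, the exceptional event contributes at most 1 to $\mathbb E\sum_i\bar Y_i$.

**Step 3: A holdout set for a fixed profile.** A *profile* $\Pi=(\mathbf k_1,\dots,\mathbf k_M)$ starts with no complete level and raises one coordinate by one at each step. All levels stay below $\lfloor\log_2T\rfloor$. Fix a profile and let $\phi_i^\Pi=\max_e\phi_i(\mathbf k_e)$.

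Draw a restriction $J$ independently of the data, and define

$$\bar f_i=\frac1M\sum_{e=1}^M\mathbb E_c\big[f_i(\mathbf k_e,c)\mid c\text{ agrees with }J\big].$$

Call a batch *held out* if its state is marked and its label differs from the assigned bit. No vector $c$ that agrees with $J$ selects a held-out batch.

Condition on $J$ and on the batches that are not held out. Every vector $F_s$ occurring in any $\bar f_i$ is now fixed. The variables $\bar f_i$ of the held-out batches are therefore independent, with mean 1. It follows that

$$\mathbb E\prod_{i\text{ held out}}(1+\bar f_i)\le2^I .$$

Batch $i$ is held out with probability $p/2$. This event depends on $J$ only at the state of $i$, while $\bar f_i$ depends on $J$ only at the other states. Jensen's inequality over $J$ thus gives

$$\mathbb E_{\text{data}}\exp\Big(\frac p2\sum_i\mathbb E_J\ln(1+\bar f_i)\Big)\le2^I .$$

For fixed data, apply Lemma 9 to the set $\{c:f_i(\mathbf k_e,c)\ge\phi_i^\Pi\}$, where $e$ attains the maximum in $\phi_i^\Pi$. With probability at least $1/2$ over $J$, we get $\bar f_i\ge\phi_i^\Pi e^{-L}/(2M)$. Consequently $\mathbb Ee^{Z_\Pi}\le2^I$, where

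$$Z_\Pi=\frac1{32L}\sum_i\ln\Big(1+\frac{\phi_i^\Pi e^{-L}}{2M}\Big).$$

**Step 4: Letting the opponent choose the profile.** There are at most $X^M$ profiles. Hence

$$\mathbb E\max_\Pi Z_\Pi\le\ln\sum_\Pi\mathbb Ee^{Z_\Pi}\le I+M\ln X.$$

The realized level vectors form a prefix of some profile. Steps 1 and 2 now give

$$\mathbb E\sum_i\bar Y_i\le1+I\big(L+\ln(2MP)\big)+32L(I+M\ln X)=O(XL^3).\qquad∎$$

## D The Effect of Lazy Rebalancing

**Proof of Lemma 6.** STEPWISE starts $S$ tests initially and at most one per decrement, which gives its bound. The rest of the proof concerns AUCTION.

**Step 1: FILL is well defined.** Moving a token to a state with larger $V-U$ preserves (1). The coordinate $U(s)$ is lowered only when no token held elsewhere strictly prefers $s$. This also preserves (1).

Every call of FILL$(\tau)$ has more than $N/2\ge S\tau$ tokens. During the call, a state whose count is at most $\tau$ never rises above $\tau$. So some state $j$ stays above $\tau$ throughout, and $U(j)$ is constant. By (1), every coordinate of $U$ stays at least $U(j)-K-\epsilon$. Thus $U$ changes finitely often.

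Between changes of $U$, each move strictly improves one token. So the call terminates.

A count that starts at most $\tau$ ends at $\tau$. A count $n>\tau$ ends in $[\tau,n]$. Any state that receives a token ends at exactly $\tau$. During play every state holds a token, so (1) bounds the span of $U$ by $K+\epsilon\le2K$.

**Step 2: The stopping index exists.** The rejecting state lies in $E_0$, and $E_{i-1}\subseteq E_i$. Since $2^\ell>S$, some $i\le\ell$ has $|E_i|\le2|E_{i-1}|$. The final set $E_i$ contains every state that received a token.

**Step 3: Counting restarts.** Let $n_s$ be the number of tokens held by $s$. Put

$$\Psi=\sum_s\varphi(n_s),\qquad\varphi(n)=(\tau_\ell-n)_+^2 .$$

After the first FILL of a stage, $\Psi=0$. A rejection raises $\Psi$ by at most $\tau_\ell^2=4\ell^2\Delta^2$.

FILL$(\tau)$ preserves the total count. Its effect on $\Psi$ can therefore be computed with $\varphi(n)-\varphi(\tau)-\varphi'(\tau)(n-\tau)$ in place of $\varphi(n)$. This function is convex with minimum 0 at $\tau$, and it equals $\Delta^2$ at $\tau-\Delta$.

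Every count moves towards $\tau$, so no call raises $\Psi$. The last call after a rejection lowers $\Psi$ by at least $|E_{i-1}|\Delta^2\ge|E_i|\Delta^2/2$. Over a stage, there are thus at most $8\ell^2$ restarts per rejection.

Each rejection deletes at least $\ell\Delta\ge N/(8S)$ tokens. So a stage has at most $4S$ rejections and starts at most $33S\ell^2$ tests. Each stage at least halves the number of tokens, so there are at most $1+\log_2|\mathcal V|$ stages. ∎

## E Technical Lemmas for the Search and the Tests

**Lemma 10.** *(a) There are $\rho^*\in[0,1]$ and a vector $h^*$ of span at most $D$ such that, for all $s$,*

$$\operatorname{val}\big[\mathbb E_{s,a,b}[r+h^*(s')-h^*(s)]\big]=\rho^*.$$

*(b) For each state $j$ there is $\theta_j\in[0,D]^S$ such that, for all $s\ne j$,*

$$\operatorname{val}\big[\mathbb E_{s,a,b}[\theta_j(s)-\theta_j(s')]\big]=1.$$

*Proof.* (a) Let $v_\gamma$ be the discounted value. It is the optimal value of the MDP induced by an optimal stationary policy of the opponent. In that MDP the learner can reach $j$ from $s$ in a time $\sigma$ with $\mathbb E\sigma\le D$. So

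$$v_\gamma(s)\ge\mathbb E[\gamma^\sigma]\,v_\gamma(j)\ge v_\gamma(j)-D.$$

Take a limit point of $\big((1-\gamma)\min v_\gamma,\ v_\gamma-\min v_\gamma\big)$ in Shapley's equation as $\gamma\to1$.

(b) Make $j$ absorbing and charge the learner 1 per round spent elsewhere. Against an optimal stationary policy of the opponent, the discounted cost is at most $D$. Take a limit point of this cost vector. ∎

By telescoping (a), each player can guarantee an expected total reward of $T\rho^*$ up to an error $D$. So $\rho^*$ is the value of the game.

The *references* of a phase are as follows.

- The vector $h_0=(h^*-\max h^*+K)_+$. It certifies every $\rho\le\rho^*$ at each state where it is positive.
- If $D\le K/2$, the vectors $h_j=K-\theta_j$. Each certifies every $\rho\le1$ at each $s\ne j$.

**Proof of Lemma 2.** Suppose $\rho\le\rho^*$. DESCENT lowers only positive coordinates, and $g_{h_0}(s)>0$ implies $h_0(s)>0$. Soundness therefore preserves $V\ge g_{h_0}$. Since $\max g_{h_0}=K$, the outcome is not HIGH.

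Now suppose that $D\le K/2$ and the outcome is NARROW. Some state $j$ was never lowered, so soundness preserves $V\ge g_{h_j}$. But $g_{h_j}\ge K/2-\epsilon K/4-\epsilon>0$, a contradiction. ∎

**Lemma 11.** *(a) Let $h\in[0,K]^S$ certify $\rho$ at $s$ with strategy $\pi$. Let $U$ have span at most $2K$ and satisfy $U(j)-U(s)\ge g_h(j)-g_h(s)-\epsilon$ for all $j$. Then, for every $b$,*

$$\sum_a\pi(a)\,\mathbb E_{s,a,b}\,e^{-\lambda z(U)}\le1.$$

*(b) For every $V\in\mathcal V$ and every triple $x$ at $s$,*

$$\lambda^{-1}\ln\mathbb E_xe^{\lambda z(V)}\le\mathbb E_x[r-\rho+6\epsilon+V(s')-V(s)].$$

*Proof.* We use $e^y\le1+y+y^2$ for $|y|\le1$.

(a) Take expectations under $\pi$ and $b$. Put $\delta=h(s')-h(s)$ and $\tilde\delta=\tilde h(s')-\tilde h(s)$. Then

$$\tilde\delta=\mu\delta+\frac\epsilon K\delta^2,\qquad \mu=1-\epsilon+\frac{2\epsilon h(s)}K\in[1-\epsilon,1+\epsilon].$$

Also $|\tilde\delta|\le\min\{K,\tfrac98|\delta|\}$. Since $\mathbb E[r+\delta]\ge\rho$, we have $\mathbb E[r+\mu\delta]\ge\rho-\epsilon$.

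By assumption $U(s')-U(s)\ge\tilde\delta-2\epsilon$. The slope of $\psi$ lies in $[0,3/2]$ on $[-2K,2K]$. So

$$z(U)\ge\zeta:=r-\rho+2\epsilon+\psi(\tilde\delta).$$

We have $\zeta^2\le4+3\tilde\delta^2$ and $\delta^2-\tilde\delta^2/2\ge\tilde\delta^2/4$. Hence

$$\mathbb E\zeta\ge\epsilon+3\lambda\,\mathbb E\tilde\delta^2\ge\lambda\,\mathbb E\zeta^2 .$$

It follows that $\mathbb Ee^{-\lambda z(U)}\le1-\lambda\mathbb E\zeta+\lambda^2\mathbb E\zeta^2\le1$.

(b) Put $y=V(s')-V(s)$. The left side is at most $\mathbb E_x[z+\lambda z^2]$, and $z^2\le6+3y^2$. Now use $6\lambda\le\epsilon$ and $3\lambda\le\epsilon/(2K)$. ∎

**Proof of Lemma 5.** The scores sum to $\lambda^{-1}\sum_a\ln w(a)$, and every weight is at least $e^{-2L-1}$. This proves the first claim.

For the second claim, stop the test before its first unfair round. Let $Z=\sum_a\pi(a)/w(a)$. (Reciprocal weights are used in a similar way by Beggs, 2005.) The expected increment of $Z$ in a round is

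$$\frac1{\sum_aw(a)}\sum_a\pi(a)\,\mathbb E[e^{-\lambda z}-1\mid\text{past},a]\le0 .$$

By Ville's inequality, $Z$ stays below $e^L$ except with probability $e^{-L}$. While $Z<e^L$, we have $\sum_aw(a)\ge1/Z>e^{-L}$.

A rejection requires playing an action of weight below $e^{1-2L}$. While $Z<e^L$, this has probability at most $Ae^{1-L}$ per round. Summing over $T$ rounds proves the claim. ∎

## F Proof of Theorem 8

Set

$$\eta=2^{-11}\min\Big\{1,\ \Big(\frac{m_0nD}T\Big)^{1/2},\ \Big(\frac{nD^2}{dT}\Big)^{1/3}\Big\},\qquad T_0=\Big\lfloor\frac{nD}{2048\eta^2}\Big\rfloor,\qquad m=\Big\lceil\frac T{T_0}\Big\rceil .$$

Since $T_0\ge nD/(4096\eta^2)$, these choices give

$$m\le m_0,\qquad md\eta\le D/24,\qquad T_0\ge10D/\eta.$$

**Step 1: The value is at least $\rho=(1+\eta)/(2+\eta)\ge1/2+\eta/6$.** For a tree node $v$, let $\sigma(v)$ be the index $k$ for which $v$ lies on the path to $\xi_k$ in tree $k$. There is at most one such index. If there is none, let $\sigma(v)=m+1$. With $\omega=d\eta/2$, define

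$$h(v)=\rho\,\mathrm{depth}(v)-\sigma(v)\omega,\qquad h(G_k)=\frac{1-\rho}\alpha-k\omega,\qquad h(\top)=\frac{2(1-\rho)}\alpha-m\omega .$$

At a node with $\sigma(v)\le m$, let the learner follow the path to $\xi_{\sigma(v)}$, pulling that arm at its leaf. Elsewhere it plays action 1. This policy stays among the main states. We check that $\mathbb E[r+h(s')-h(s)]\ge\rho$ against every opponent action $k$.

- At an internal node of tree $k$, the chosen child has the same $\sigma$, because a node keeps its children until it is replaced. The expression equals $\rho$.
- At a leaf of tree $k$ with $\sigma=k$, it equals $d(1+\eta)(1-\rho)-(d-1)\rho=\rho$.
- At any other leaf of tree $k$ we have $\sigma>k$. The expression is at least $\rho+\omega-d(2\rho-1)\ge\rho$.
- At $G_k$ it equals $\rho$, and at $\top$ it is at least $\rho$.
- At any other main state, $h(s)\le(1-\rho)/\alpha$. So $h(\top)-h(s)\ge D/24-D/48\ge1$.

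Telescoping gives $\rho^*\ge\rho$.

**Step 2: Only the special arm earns more than $1/2$.** Start at the root of tree 1. The opponent plays $k$ throughout block $k$. The blocks have lengths $T_k=T_0$, except that the last may be shorter.

For block $k$, define a potential $\phi$ as follows. It equals $\mathrm{depth}(v)/2$ on tree $k$, $1/(2\alpha)$ at $G_k$, $1/\alpha$ at $\top$, and 0 at $\bot$. It equals $2/\alpha=D/4$ elsewhere. The transition table gives, for every state and action,

$$\mathbb E[r+\phi(s')-\phi(s)]\le\tfrac12+\tfrac{d\eta}2\,\mathbb 1\{\xi_k\text{ is pulled}\}.\tag{5}$$

**Step 3: The special arm is rarely pulled.** Draw the special arms independently and uniformly. Transitions under action $k$ depend only on $\xi_1,\dots,\xi_k$. So $\xi_k$ is uniform given the earlier special arms and the history before block $k$. Condition on these.

Within a block, pulls of arms are at least $d$ rounds apart. Their number is therefore at most $\bar N$, where $\bar N=T_1/d$ in the first block and $\bar N=T_k/d+1$ in later blocks.

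Let $N_\xi$ count the pulls of arm $\xi$ in the block. Let $\mathbb E_\xi$ refer to the case $\xi_k=\xi$, and let $\mathbb E_0$ refer to the block with no special arm. One pull of the special arm contributes at most $2d\alpha\eta^2$ to the divergence between these laws. The chain rule and Pinsker's inequality give

$$\mathbb E_\xi N_\xi\le\mathbb E_0N_\xi+\bar N\sqrt{d\alpha\eta^2\,\mathbb E_0N_\xi}.$$

Average over $\xi$. Since $n\ge32$ and $d\alpha\eta^2\bar N/n\le1/128$,

$$\mathbb EN_{\xi_k}\le\bar N\Big(\frac1{32}+\frac1{\sqrt{128}}\Big)\le\frac{\bar N}8 .$$

**Step 4: Summation.** The first block starts at $\phi=0$, and $\phi\ge0$ everywhere. By (5), its expected reward is at most $T_1(1/2+\eta/16)$. Each later block has expected reward at most $T_k(1/2+\eta/16)+D/2$. Hence

$$\mathbb E\,\mathrm{Regret}(T)\ge\Big(\frac16-\frac1{16}\Big)\eta T-\frac{(m-1)D}2\ge\frac{\eta T}{20}.$$

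Some fixed choice of special arms attains this bound. The theorem follows from $n\ge SA/42$ and $m_0\ge\min\{B,S/(28\log_2S)\}$. ∎

## G Useful Existing Definitions and Results

**Shapley's theorem (1953).** A finite zero-sum stochastic game with discount $\gamma<1$ has a value $v$. It satisfies $v(s)=\operatorname{val}[\mathbb E_{s,a,b}[r+\gamma v(s')]]$, and both players have optimal stationary policies.

**Ville's inequality.** A nonnegative supermartingale started at 1 ever reaches $y$ with probability at most $1/y$.

**Divergences.** Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For Bernoulli laws, $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$.
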